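# Bargaining without Regret: What q-Replicator Dynamics Maximize in Large Contract Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents disagree about which equilibrium is best, whom does learning favor? We answer this question for *contract games*, in which the agents are paid only if they all choose the same one of $m$ contracts. We study the $q$-replicator dynamics (QRD), in follow-the-regularized-leader form, from a uniformly random initial condition, as the contracts fill a compact set of payoff vectors. With two agents, gradient descent ($q=0$) selects the **Nash bargaining solution** of a convex set. For every $q>0$ and any number of agents, QRD maximize an explicit welfare function $W_q$, provided that every region of the set contains $m^{1-o(1)}$ contracts and the maximizers pay every agent. For the log-barrier dynamics ($q=2$), this is the **utilitarian** social welfare. Replicator dynamics ($q=1$) yield an intermediate two-agent solution, based on the logarithmic mean. For two agents and convex sets of positive payoffs, the worst limiting Average Price of Anarchy of these three dynamics is $2$, about $1.234$, and $1$ for $q=0,1,2$ respectively.

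## 1 Introduction

Two no-regret dynamics can have the same stable equilibria and yet reach them with different probabilities. Sakos et al. (2024) made this precise for symmetric $2\times2$ coordination games. They showed that gradient descent (GD) gives the risk-dominant equilibrium a larger region of attraction than replicator dynamics (RD) do. They left open what the game-theoretic meaning of this difference is. Their Appendix D also indicates that the regions stop being nested once the game is asymmetric.

Their result suggests that a regularizer carries a *preference over equilibria*. Symmetric coordination games reveal little of it, since the agents rank the conventions in the same way. We therefore turn to games with many conventions and conflicting interests. There the preference determines the outcome with probability tending to one, and it can be computed.

**Model and Contributions.** We use the contract games of Young (1998). In general they have no potential, so convergence has to be proved as well. Initial conditions are uniformly random, and there is no noise afterwards. We obtain the following selection rules as $m\to\infty$.

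| Dynamics | Agents | Quantity maximized | Worst limiting APoA (two agents, convex positive sets) |
|---|---|---|---|
| GD, $q=0$ | 2 | Nash product $ab$ | $2$ |
| RD, $q=1$ | 2 | $\max_p L(pa,(1-p)b)$, with $L$ the logarithmic mean | $\approx1.234$ |
| Log-barrier, $q=2$ | any | social welfare $\sum_k a_k$ | $1$ |
| Any $q>0$ | any | $W_q$ (Definition 4.3) | |

For GD, the guarantee depends only on the number of good contracts, however many others there are (Theorem 4.1). For $q>0$, we assume that the menus are rich (Definition 2.1) and that the maximizers give every agent a positive payoff (Theorem 4.4). With two agents, no other QRD always maximizes the Nash product or the social welfare (Theorem 4.8).

**Related Work.** Average-case analysis through regions of attraction is due to Panageas & Piliouras (2016). Zhang & Hofbauer (2015) compare the regions of RD in $2\times2$ games, and Golman & Page (2010) show that different rules can have almost disjoint regions. Sakos et al. (2024) is the closest work, and its results on larger games are numerical. Dong & Zhang (2026) study asymmetric pure coordination games under a different selection device, logarithmic tracing.

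Bargaining solutions have been derived from evolution mainly through stochastic stability. That approach gives the Nash solution in demand games (Young, 1993; Hwang & Rey-Bellet, 2021). In contract games it gives the Kalai–Smorodinsky, Nash or egalitarian solution, depending on the model of mistakes (Young, 1998; Naidu et al., 2010; Hwang et al., 2018). Those results concern rare transitions between conventions. Ours concern the first convention that forms under a deterministic no-regret rule, and we know of no earlier result of this kind.

Two of our tools have precedents. Picking a winner by the earliest blow-up time resembles Rubin's construction for reinforced urns (Davis, 1990). Avoiding saddles by pulling back a null set is standard (Lee et al., 2019).

## 2 Preliminaries: Games, Menus and Dynamics

**Game-theoretic model.** A *contract game* has $n\ge2$ agents and a *menu* of $m$ contracts $a_1,\dots,a_m\in[0,1]^n$, with repetitions allowed. If everyone chooses $i$, agent $k$ receives $a_{ki}$. Otherwise all receive $0$. At a mixed profile $x$, action $i$ earns agent $k$
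$$v_{ki}(x)=a_{ki}\prod_{l\ne k}x_{li}.$$
Every contract is a pure Nash equilibrium (NE). We write $\mathrm{SW}(a)=\sum_k a_k$.

**Definition 2.1 (Dense and rich menus).** *Let $F\subset[0,1]^n$ be compact. A sequence of menus in $F$, indexed by $m$, is* dense *if the number of contracts in every nonempty relatively open subset of $F$ tends to infinity. It is* rich *if this number is $m^{1-o(1)}$.*

For example, independent draws from a distribution with support $F$ are almost surely rich.

**Learning model.** For $q\ge0$, let $\theta(x)=x^{1-q}/(1-q)$, or $\theta(x)=\log x$ if $q=1$. Let $\varphi=\theta^{-1}$, extended by $0$ to negative arguments if $q<1$. Agents accumulate *scores* and play
$$X_{ki}(t)=\theta(x_{ki}(0))+\int_0^t v_{ki}(x(s))\,ds,\qquad x_{ki}=\varphi(X_{ki}-\Lambda_k),\tag{QRD}$$
where the *threshold* $\Lambda_k$ makes $x_k$ sum to one. This is regularized learning as in Mertikopoulos & Sandholm (2016). The map from scores to strategies is Lipschitz, so solutions are unique and global. Each $\Lambda_k$ starts at $0$, is nondecreasing, and is $1$-Lipschitz.

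For $q>0$, we have $\varphi'=\varphi^q$, which gives the usual equations
$$\dot x_{ki}=x_{ki}^q(v_{ki}-\lambda_k),\qquad \lambda_k=\dot\Lambda_k=\frac{\sum_jx_{kj}^qv_{kj}}{\sum_jx_{kj}^q}.\tag{1}$$
For $q=0$, they hold on the support of $x_k$ at almost all times. When $q<1$, trajectories can reach the boundary, and (QRD) specifies how they continue. In particular, GD means the Euclidean projection of the accumulated scores.

**Random initialization.** The $x_k(0)$ are independent and uniform on the simplex. Thus $x_{ki}(0)=E_{ki}/\sum_jE_{kj}$, with independent standard exponentials $E_{ki}$. The moments of the Beta distribution give, for $0<c<1$ and any set $J$ of contracts,
$$\mathbb E\exp\Big(cm\sum_{i\in J}x_{ki}(0)\Big)\le(1-c)^{-|J|}.\tag{2}$$
The *Average Price of Anarchy* (APoA) is $\max_i\mathrm{SW}(a_i)$ divided by the expected long-run social welfare. We use the $\liminf$ on trajectories that do not converge.

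## 3 Pointwise Convergence of GD to Pure Equilibria

For two agents, we write $(a_i,b_i)$ for payoffs, $(x,y)$ for strategies, $(X,Y)$ for scores and $(\Lambda,M)$ for thresholds. GD becomes
$$x_i=(X_i-\Lambda)_+,\quad y_i=(Y_i-M)_+,\quad \dot X_i=a_iy_i,\quad \dot Y_i=b_ix_i.$$
A contract is *abandoned* when $x_i=y_i=0$. It then stays abandoned, because its scores freeze and the thresholds do not decrease. A contract that is never abandoned is a *survivor*. There is always at least one.

**Theorem 3.1 (Convergence of GD).** *In every two-agent contract game, the following holds for almost every initial condition: if all survivors have $a_i,b_i>0$, then there is only one survivor. In particular, if all contract payoffs are positive, GD almost surely reaches a pure NE in finite time.*

The proof is in Appendix A. In place of a potential, it uses the covariance of the two agents' scores, measured relative to the mixed equilibrium on the survivors.

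## 4 The Welfare Function of a Learning Dynamic

### 4.1 Gradient descent and the Nash solution

**Theorem 4.1 (GD maximizes the Nash product).** *For all $\varepsilon,\eta\in(0,1)$ there is an $N$ with the following property. Let $\rho>\varepsilon$, and take any two-agent contract game in which at least $N$ contracts satisfy $\sqrt{a_ib_i}\ge\rho$. Then, with probability at least $1-\eta$:*

1. *every contract with $\sqrt{a_ib_i}\le\rho-\varepsilon$ is abandoned by time $C_\varepsilon\log m$, where $C_\varepsilon$ depends only on $\varepsilon$;*
2. *GD reaches, in finite time, a pure NE with $\sqrt{a_ib_i}>\rho-\varepsilon$.*

A contract in use grows at rate $\sqrt{a_ib_i}$ against the common thresholds. If a slow contract survives, the thresholds must grow slowly. A fast contract with a good initial draw would then grow without bound, which is impossible. Appendix B gives the proof.

**Corollary 4.2.** *Let $F\subset[0,1]^2$ be compact and convex, with a point in $(0,1]^2$. For dense menus, the payoffs reached by GD converge in probability to the Nash (1950) bargaining solution $\arg\max_Fab$.*

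*Proof.* The maximizer is unique. Apply Theorem 4.1 with $\rho$ slightly below $\max_F\sqrt{ab}$. ∎

Contract $i$ risk-dominates contract $j$, in the sense of Harsanyi & Selten (1988), exactly when $a_ib_i>a_jb_j$. The preference of GD for risk dominance in $2\times2$ games thus becomes a selection theorem in large ones.

### 4.2 QRD with $q>0$

Let $d=n+q-2>0$. Dropping the thresholds leaves the *isolated system* of a single contract,
$$\dot\xi_k=a_k\,\xi_k^q\prod_{l\neq k}\xi_l,\qquad \xi(0)=p\in[0,\infty)^n.\tag{3}$$
For $q<1$, we read it in the variables $\theta(\xi_k)$. Let $T(a,p)\in(0,\infty]$ be its blow-up time.

**Definition 4.3 (Welfare function of QRD).**
$$W_q(a):=\max_{p\ge0,\ |p|_1=1}\frac1{T(a,p)}.$$

This function is symmetric, nondecreasing and homogeneous of degree one.

**Theorem 4.4 (QRD maximize $W_q$).** *Let $q>0$ and $n\ge2$. Let $F\subset[0,1]^n$ be compact, and suppose that every maximizer of $W_q$ on $F$ has positive coordinates. For rich menus and every $\delta>0$, with probability tending to one, QRD converge to a pure NE whose payoff vector is within $\delta$ of $\arg\max_FW_q$.*

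Among $m$ contracts, the luckiest receive total initial probability about $(\log m)/m$, and every division $p$ of this amount among the agents is approximately realized. On that scale the thresholds are negligible, so the contracts race to blow up under (3). The main difficulty is that the leading contracts are nearly tied. Appendix C separates them and shows that the first to blow up takes over.

**Corollary 4.5 (Closed forms).** *For every $n$,*
$$W_2(a)=n^{-n}\,\mathrm{SW}(a).$$
*Hence, under the assumptions of Theorem 4.4, the APoA of the log-barrier dynamics tends to $1$. For two agents and $a,b>0$,*
$$W_1(a,b)=\max_{0<p<1}L\big(pa,(1-p)b\big),\qquad L(s,t)=\frac{s-t}{\log s-\log t},\quad L(s,s)=s.$$

*Proof.* For $q=2$, the product $P=\prod_k\xi_k$ satisfies $\dot P=\mathrm{SW}(a)P^2$. So $1/T=\mathrm{SW}(a)\prod_kp_k$, which is largest at uniform $p$. For $q=1$, the variables $s=a\xi_2$ and $t=b\xi_1$ satisfy $\dot s=\dot t=st$. So
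$$T=\int_0^\infty \frac{dz}{(s(0)+z)(t(0)+z)}=\frac1{L(s(0),t(0))}.\qquad∎$$

**Example 4.6.** For rich menus in $F=\{(a,b)\ge0:a^2+16b^2\le1\}$, the limiting payoffs are approximately $(0.71,0.18)$ under GD, $(0.84,0.14)$ under RD, and $(0.97,0.06)$ under the log-barrier.

Slowing an agent's learning is the same as scaling down that agent's payoffs. Fixed unequal learning rates therefore leave the limiting outcome of GD unchanged. Under the log-barrier, they become the weights in the welfare sum.

### 4.3 The taxonomy of QRD for two agents

**Theorem 4.7 (Comparative performance and APoA).** *Let $F\subset(0,1]^2$ be compact and convex, with rich menus. Then $W_1$ has a unique maximizer $P_1$ on $F$. Let $P_0$ be the Nash solution, and let $P_2$ be any maximizer of $\mathrm{SW}$.*

1. *We have $\mathrm{SW}(P_0)\le\mathrm{SW}(P_1)\le\mathrm{SW}(P_2)$, and the first inequality is strict unless $P_0=P_1$. The Nash products are ordered in reverse.*
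2. *The supremum over $F$ of $\lim_m\mathrm{APoA}$ equals $2$ for GD and $1$ for the log-barrier. For RD it equals*
$$\sup_{u>0}\frac{u\,(e^u-1-u)}{(e^u-1)(e^{-u}-1+u)}\approx1.234 .$$

This gives a meaning to the difference between GD and RD in these games: RD trades part of the Nash product for social welfare. The Price of Anarchy is unbounded over this class, even among pure equilibria, since $F$ may contain points arbitrarily near the origin.

**Theorem 4.8 (The two classical solutions occur only once).** *Consider two agents, rich menus, and all compact sets $F\subset(0,1]^2$. GD is the only QRD that asymptotically maximizes the Nash product on every such $F$. The log-barrier is the only QRD whose APoA tends to $1$ on every such $F$.*

Both theorems are proved in Appendix D.

## 5 Conclusion

In large contract games, choosing a regularizer amounts to choosing a social welfare function. The Nash and utilitarian solutions arise from two standard algorithms, neither of which uses the other agents' payoffs.

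The results have limits. We give no useful rates in $m$, and miscoordination must pay zero. For GD, we treat two agents and the score-based continuation at the boundary. It remains open whether the selected welfare is monotone over the whole range $q\in[0,2]$.

## A Proofs: Section 3

Suppose the set $S$ of survivors has at least two elements, all with positive payoffs. Consider times after all other contracts are abandoned. Sums and averages (denoted by bars) run over $S$. Define the *deficits* $d_i=(\Lambda-X_i)_+$ and $e_i=(M-Y_i)_+$.

**The deficits are bounded.** At almost all times,
$$\tfrac{d}{dt}\tfrac12|x|_2^2=\sum a_ix_iy_i-\dot\Lambda,\qquad \tfrac{d}{dt}\tfrac12|y|_2^2=\sum b_ix_iy_i-\dot M.$$
So the increments over any interval satisfy $\Delta\Lambda\le C(1+\Delta M)$, where $C$ depends only on the game. On an interval where $d_i>0$, we have $x_i=0$. Hence $Y_i$ is constant there, and $y_i>0$ because $i$ survives. This forces $\Delta M\le1$, so $d_i$ increases by at most $2C$. The argument for $e_i$ is symmetric.

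**A Lyapunov function.** Let $(x^*,y^*)$ be the mixed NE with support $S$, so that $b_ix_i^*$ and $a_iy_i^*$ do not depend on $i$. Put $f=x-x^*$, $g=y-y^*$, and
$$V=\sum(f_i-d_i+\bar d)(g_i-e_i+\bar e).$$
The first factor equals $X_i-\bar X$ plus a constant. Its derivative is therefore $a_ig_i$ plus a term independent of $i$, and likewise for the second factor. Each factor sums to zero over $S$, so
$$\dot V=\sum b_if_i(f_i-d_i+\bar d)+\sum a_ig_i(g_i-e_i+\bar e).$$
Since $b_ix_i^*$ is constant and $x_id_i=0$,
$$\sum b_if_i(\bar d-d_i)=\bar d\sum b_ix_i\ge0.$$
The same holds for the other agent, so $\dot V\ge\sum(b_if_i^2+a_ig_i^2)$. As $V$ is bounded and $f,g$ are Lipschitz in time, $f,g\to0$.

**This has probability zero.** Eventually both supports equal $S$. From then on,
$$\dot f_i=a_ig_i-\overline{ag},\qquad \dot g_i=b_if_i-\overline{bf}.$$
This linear system has dimension $2(|S|-1)>0$ and trace zero. Its solutions that tend to $0$ thus form a proper subspace. So, at some integer time, the scores lie in a proper affine subspace of $(\mathbb R^m/\mathbb R\mathbf 1)^2$ that depends only on $S$.

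The vector field on this quotient is globally Lipschitz, so the backward flow maps null sets to null sets. The interior initial conditions are mapped affinely onto an open subset of the quotient. A union over $S$ and the integer times proves Theorem 3.1. ∎

## B Proofs: Section 4.1

Put $r_i=\sqrt{a_ib_i}$ and $z_i=x_i(0)+y_i(0)$. Let
$$r=\rho-2\varepsilon/3,\qquad r'=\rho-\varepsilon/3,\qquad \alpha=\varepsilon^2/9.$$
Constants $C$ depend only on $\varepsilon$ and $\eta$. Note that $m\ge N$.

**Step 1: growth rates.** Let $s\in[\varepsilon/3,1]$ and $C_0=3/\varepsilon$. We claim that
$$r_i\le s\ \Longrightarrow\ X_i(t),\,Y_i(t)\le C_0e^{st}z_i,\tag{4}$$
$$r_i\ge s\ \Longrightarrow\ z_i\le C_0\int_0^\infty e^{-st}(\Lambda+M)\,dt.\tag{5}$$

For (4), choose $a\in[a_i,1]$ and $b\in[b_i,1]$ with $ab=s^2$. Then $a,b\ge\alpha$. Since $x_i\le X_i$ and $y_i\le Y_i$, the function $w=\sqrt b\,X_i+\sqrt a\,Y_i$ satisfies $\dot w\le sw$.

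For (5), take $w=\sqrt{b_i}X_i+\sqrt{a_i}Y_i$, where $a_i,b_i\ge\alpha$. Since $x_i\ge X_i-\Lambda$ and $y_i\ge Y_i-M$, we have $\dot w\ge sw-(\Lambda+M)$. Multiply by $e^{-st}$ and integrate, using that $w$ grows at most linearly.

**Step 2: a bound on the thresholds.** By (2), with probability at least $1-\eta/2$,
$$\sum_ie^{mz_i/2}\le8m/\eta.$$
We work on this event. It implies $\max_iz_i\le C(\log m)/m$ and $\sum_i(z_i-u)_+\le Ce^{-mu/2}$ for all $u\ge0$.

Suppose that at time $t$ the contracts with $r_i\le s$ carry at least half of $x$. By (4),
$$\tfrac12\le\sum_i(C_0e^{st}z_i-\Lambda)_+\le Ce^{st}\exp\!\Big(-\frac{m\Lambda}{2C_0e^{st}}\Big).$$
Hence
$$\Lambda(t)\le C(1+t)e^{st}/m.\tag{6}$$
The same statement holds for $y$ and $M$. With $s=1$, it applies at all times.

**Step 3: the effect of a slow contract.** Let $t_0=(\log m)/r$. Suppose some contract with $r_j\le r$ is not abandoned by time $t_0+2/\alpha$. We show that
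$$\Lambda(t)+M(t)\le C(1+t)e^{rt}(\log m)/m\qquad\text{for all }t\ge0.\tag{7}$$
For $t\ge t_0$, this follows from $\Lambda,M\le t$.

For $t\le t_0$, put $t'=t+2/\alpha$ and $Z=C_0e^{rt'}\max_iz_i$. By (4), all contracts with $r_i\le r$ have scores at most $Z$ up to time $t'$. Since $j$ is still in use, $\min\{\Lambda(t'),M(t')\}<Z$.

Assume $\Lambda(t)>Z$, so that $M(t')<Z$. Let $J=\{i:X_i(t')>\Lambda(t)\}$. Since $\sum_iX_i(t')\le1+t'$, we have $|J|\le(1+t')/\Lambda(t)$. Every $i\in J$ has $r_i>r$, and hence $b_i\ge\alpha$. Moreover, $x$ is supported in $J$ throughout $[t,t']$. Therefore
$$2=\alpha(t'-t)\le\sum_{i\in J}Y_i(t')\le1+|J|\,M(t').$$
This gives $\Lambda(t)\le(1+t')Z$, which also holds trivially when $\Lambda(t)\le Z$. The bound for $M$ is symmetric, and (7) follows.

**Step 4: the bound (7) is unlikely.** By the exponential representation and Chebyshev's inequality, for any fixed set $J$,
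$$\Pr[\,mz_i\le u\text{ for all }i\in J\,]\le 1/m+(1-e^{-2u})^{|J|}.\tag{8}$$
Assume (7). We distinguish two cases, according to the menu.

*At least $\sqrt m$ contracts have $r_i\ge r'$.* Apply (5) with $s=r'$, (6) with $s=1$, and (7). All these contracts then satisfy
$$\frac{mz_i}{\log m}\le C\int_0^\infty(1+t)\min\Big\{\frac{e^t}{\log m},\,e^{-\varepsilon t/3}\Big\}\,dt.$$
The right side tends to $0$ as $m\to\infty$, so it is at most $1/8$ for large $N$. By (8), this event has probability at most $1/m+(1-m^{-1/4})^{\sqrt m}$.

*Fewer than $\sqrt m$ contracts have $r_i\ge r'$.* For $t\le\frac14\log m$, (4) with $s=1$ bounds their total probability under either agent by $Cm^{-1/4}\log m$. This is at most $\frac12$ for large $N$, so (6) applies with $s=r'$. For later times we use (7) and $\log m\le4t$. Together,
$$\Lambda(t)+M(t)\le C(1+t)^2e^{r't}/m\qquad\text{for all }t.$$
By (5) with $s=\rho$, all contracts with $r_i\ge\rho$ have $mz_i\le C$. By (8), this event has probability at most $1/N+(1-e^{-2C})^N$.

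In both cases, the probability is below $\eta/2$ for large $N$. This proves part 1 of Theorem 4.1. All survivors then have positive payoffs, so Theorem 3.1 gives part 2. ∎

## C Proofs: Section 4.2

### C.1 Deterministic facts

Given $a$, an initial score $s\in\mathbb R^n$ and a continuous *environment* $\Theta(t)\in\mathbb R^n$, consider the *driven system*
$$\dot Z_k=a_k\prod_{l\ne k}\xi_l,\qquad \xi_k=\varphi(Z_k-\Theta_k),\qquad Z(0)=s.$$
It is cooperative and locally Lipschitz. By the comparison principle, $\xi$ increases with $a$ and $s$ and decreases with $\Theta$, for as long as the solutions exist. Adding the same constant to $s$ and $\Theta$ leaves $\xi$ unchanged.

Each contract under (QRD) follows this system with $\Theta=\Lambda\ge0$. It is therefore dominated by the isolated system (3), which is the case $\Theta=0$. By (1), its largest coordinate $U$ also satisfies
$$\dot U\le U^{1+d}.\tag{9}$$

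System (3) is locally Lipschitz up to the boundary, in the variables $\xi$ if $q\ge1$ and $\theta(\xi)$ if $q<1$. So $T$ is lower semicontinuous, and solutions depend continuously on $(a,p)$ before time $T$. For positive $a$ and $p$, $T$ is finite, because the smallest coordinate $u$ satisfies $\dot u\ge(\min_k a_k)u^{1+d}$. Scaling and comparison give
$$T(a',p')\le c_1^{-1}c_2^{-d}\,T(a,p)\quad\text{if }a'\ge c_1a,\ p'\ge c_2p,\tag{10}$$
with equality if $a'=c_1a$ and $p'=c_2p$.

Let $T^*=1/\max_FW_q$, and let
$$\mathcal M=\{(a,p):a\in F,\ |p|_1\le1,\ T(a,p)\le T^*\}.$$
This set is nonempty and compact. On it, $|p|_1=1$ and $a$ maximizes $W_q$.

**Lemma C.1.** *There is $c_0>0$ such that all coordinates of all points of $\mathcal M$ are at least $4c_0$.*

*Proof.* The coordinates of $a$ are positive by assumption. If some $p_k=0$, then $\dot\xi(0)=0$ in (3), because $q>0$. So $|\xi(h)|_1=1+o(h)$, and
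$$T\big(a,\xi(h)/|\xi(h)|_1\big)=|\xi(h)|_1^d\,(T^*-h)<T^*$$
for small $h>0$. This contradicts the definition of $T^*$. Compactness finishes the proof. ∎

**Lemma C.2 (Takeover).** *Suppose $a_{ki}\ge c_0$ for all $k$. Let $R\ge2$ satisfy $c_0R^{\min\{d,n-1\}}\ge2$. If at some time $x_{ki}>Rx_{kj}$ for all $k$ and all $j\ne i$, then QRD converge to contract $i$.*

*Proof.* While the weak inequalities hold, $v_{ki}\ge c_0R^{n-1}v_{kj}\ge2v_{kj}$. Also $v_{ki}\ge\lambda_k\ge0$ and $v_{ki}\ge c_0m^{1-n}$. At a first time with $x_{ki}=Rx_{kj}$,
$$\tfrac d{dt}\log(x_{ki}/x_{kj})=x_{kj}^{q-1}\big[R^{q-1}(v_{ki}-\lambda_k)-(v_{kj}-\lambda_k)\big].$$
For $q\ge1$, the bracket is at least $v_{ki}-v_{kj}>0$. For $q<1$, it is at least $R^{q-1}v_{ki}-v_{kj}\ge\frac12R^{q-1}v_{ki}>0$. So there is no such time.

Consequently $X_{ki}-X_{kj}\to\infty$. Since $X_{ki}-\Lambda_k\le\theta(1)$, it follows that $x_{kj}\to0$. ∎

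### C.2 Proof of Theorem 4.4

Put $\gamma=\frac12\min\{1,d\}$. We may assume $\delta\le\min\{c_0,\gamma/(32(2+d))\}$. Set
$$\Delta=m^{-3\delta},\qquad H=m^{4\delta/\gamma},\qquad\text{so that }H^{2+d}\le m^{1/8}.$$
Constants $c,C>0$ do not depend on $m$, and "w.h.p." means with probability tending to one.

**Step 1: rescaling and contenders.** Let $\xi=xm/\log m$, and multiply time by $((\log m)/m)^d$. The equations keep their form, with each agent's total mass now $m'=m/\log m$. From here on, scores and thresholds refer to the rescaled system, and $\xi_i=(\xi_{1i},\dots,\xi_{ni})$.

Let $\mathcal U$ be the open $\delta$-neighborhood of $\mathcal M$ in the $\ell^1$ norm. Call $i$ a *contender* if $(a_i,\xi_i(0))\in\mathcal U$, and let $B$ be the set of contenders. Their payoffs and initial coordinates lie in $[3c_0,2]$, and $|\xi_i(0)|_1\ge1-\delta$. It suffices to show that QRD converge to a contender w.h.p.

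By lower semicontinuity, there is $\kappa>0$ such that $T>T^*+2\kappa$ on the compact set
$$\{(a,p):a\in F,\ |p|_1\le1+\kappa\}\setminus\mathcal U.$$
Put $t^*=T^*+\kappa$. Isolated solutions from this set are bounded on $[0,t^*]$ by a constant $K$.

Choose $\omega>0$ with $2\omega\le c_0^n$. By (10), we can take it so small that lowering all scores of any $p\in[3c_0,2]^n$ by $2\omega t^*$ multiplies $T$ by at most $(T^*+3\kappa/4)/(T^*+\kappa/2)$. Then choose $s_0\in(0,\omega/4]$ with $(2s_0)^{1+d}t^*\le s_0$.

By (2), for each fixed $u>0$ and all $i\neq j$,
$$\Pr[\,|\xi_i(0)|_1+|\xi_j(0)|_1\ge u\,]\le m^{-u+o(1)}.\tag{11}$$
The following therefore hold w.h.p.

- (a) Every contract has $|\xi_i(0)|_1\le1+\kappa$. Hence non-contenders stay below $K$ on $[0,t^*]$.
- (b) $|B|\le m^{2\delta}$, and at most $m^{1-s_0/2}$ contracts have $|\xi_i(0)|_1\ge s_0$.
- (c) Some contract $i_0$ has $T(a_{i_0},\xi_{i_0}(0))\le T^*+\kappa/2$. By (a), it is a contender.

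Items (a) and (b) follow from (11) and Markov's inequality. For (c), fix $(a^*,p^*)\in\mathcal M$ and a small $\epsilon>0$. By richness, $m^{1-o(1)}$ contracts have $a_i\ge(1-\epsilon)a^*$. Each of them, independently with probability $m^{-1+\epsilon/2}$, has $E_{ki}\ge(1-\epsilon/2)p_k^*\log m$ for all $k$. So w.h.p. one does. As $\sum_jE_{kj}=(1+o(1))m$ w.h.p., (10) gives (c).

**Step 2: the bulk.** The *bulk system* is QRD run on the non-contenders alone, from their actual initial values, with each agent's mass held at its initial total. Let $\Lambda^0$ be its thresholds, frozen after time $t^*$. Its coordinates also stay below $K$ on $[0,t^*]$.

For any vector $\zeta$ of at most $m$ entries in $[0,K]$,
$$\sum_j\zeta_j\ge m'/2\quad\Longrightarrow\quad\sum_j\zeta_j^q\ge m^{1-o(1)}.\tag{12}$$
This follows from Jensen's inequality if $q\ge1$, and from $\zeta^q\ge K^{q-1}\zeta$ if $q<1$.

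Now take a time $t\le t^*$, in either system, at which the non-contenders hold at least $m'/2$ of agent $k$'s mass. Let $G$ consist of all non-contenders, together with any contenders whose coordinates are at most $2H$. Then, for large $m$,
$$\frac{\sum_{j\in G}\xi_{kj}^qv_{kj}}{\sum_{j\in G}\xi_{kj}^q}\le\omega.\tag{13}$$
Indeed, by (9), contracts with $|\xi_j(0)|_1<s_0$ stay below $2s_0$, and so have $v_{kj}\le\omega/2$. By (b), the rest of $G$ contributes at most $m^{1-s_0/2}K^{1+d}+m^{2\delta}(2H)^{1+d}$ to the numerator. This is negligible by (12).

In particular, $0\le\dot\Lambda_k^0\le\omega$.

**Step 3: contenders in the bulk environment.** Drive a contender's payoff vector by $\Theta=\Lambda^0$, from a score $s$ with $\varphi(s)\in[2c_0,3]^n$. Write $\hat\xi(t;s)$ for the solution and $\hat T(s)$ for its blow-up time. While all coordinates are at least $c_0$, every payoff is at least $c_0^n\ge2\omega$. So the coordinates increase, and
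$$\tfrac{d}{dt}\hat\xi_k\ge\tfrac{c_0}2\,\hat\xi_k^q\prod_{l\ne k}\hat\xi_l.$$

If one coordinate is at least $H$, then within time $CH^{-1/2}$ all are at least $\sqrt H$, unless blow-up has already occurred. Blow-up follows within a further time $CH^{-d/2}$. Thus
$$\max_k\hat\xi_k(t;s)\ge H\quad\Longrightarrow\quad\hat T(s)\le t+CH^{-\gamma}.\tag{14}$$

Next, for two such initial scores and $0<h\le1$,
$$s'\ge s+h\mathbf1\quad\Longrightarrow\quad\hat T(s')\le\hat T(s)-ch.\tag{15}$$
To see this, note that by (9) the solution from $s$ satisfies $Z(ch)\le s+h\mathbf1$ for a small constant $c$. The shifted solution $Z(\cdot+ch)$ is driven by $\Lambda^0(\cdot+ch)\ge\Lambda^0$. Comparison gives $\hat\xi(t+ch;s)\le\hat\xi(t;s')$, and hence (15).

For $i\in B$, write $\hat\xi_i(t;h)$ and $\hat T_i(h)$ when the initial score is $\theta(\xi_i(0))+h\mathbf1$. Define the interval
$$I_i=[\hat T_i(\Delta),\ \hat T_i(-\Delta)].$$
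Since $\Lambda^0\le\omega t^*$, item (c) and the choice of $\omega$ give $\hat T_{i_0}(-\Delta)\le T^*+3\kappa/4$.

**Step 4: the intervals are disjoint w.h.p.** Fix $i\ne j$. Call an initial condition *bad* if $i,j\in B$, the slopes of $\Lambda^0$ are at most $\omega$, and $I_i\cap I_j\ne\emptyset$.

Condition on the initial coordinates of all other contracts. This fixes $\sigma=\xi_i(0)+\xi_j(0)$, and $\xi_i(0)$ is uniform on $\prod_k[0,\sigma_k]$. On the event $i,j\in B$, it also fixes $\Lambda^0$. That event requires $|\sigma|_1\ge2-2\delta$ and $\sigma_k\ge6c_0$. The conditional density is then bounded by a constant.

Start at a bad point, and replace $(\xi_i(0),\xi_j(0))$ by $(\xi_i(0)+u\mathbf1,\ \xi_j(0)-u\mathbf1)$ with $u\ge3\cdot2^q\Delta$. If both remain contenders, all scores of $i$ rise, and all scores of $j$ fall, by at least $3\Delta$. By (15) and monotonicity,
$$\hat T_i^{\rm new}(-\Delta)<\hat T_i(\Delta)\le\hat T_j(-\Delta)\le\hat T_j^{\rm new}(\Delta).$$
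So the new point is not bad.

Every line in direction $\mathbf1$ thus meets the bad set in length at most $C\Delta$. The bad set lies in $[0,2]^n$, so its conditional probability is at most $C\Delta$. By (11), summing over pairs gives
$$m^2\cdot C\Delta\cdot m^{-2+2\delta+o(1)}\to0.$$

From now on, let $i$ be the contender with the leftmost interval. Put $t_1=\hat T_i(-\Delta)\le T^*+3\kappa/4$.

**Step 5: the true thresholds follow the bulk.** Let $\tau$ be the first time at which a coordinate of a contender reaches $m^{1/4}$ in the true system, or $t_1$ if that is earlier. On $[0,\tau]$, each agent's total mass on non-contenders differs between the two systems by at most $m^{2\delta+1/4}\le m^{1/3}$. Let $D(t)$ be the largest difference between the true and bulk scores of a non-contender.

Suppose $\Lambda_k^0-\Lambda_k=D+u$ with $u>0$, and put
$$\mu(w)=\sum_{j\notin B}\varphi(X_{kj}-\Lambda_k-w).$$
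Then $\mu(0)$ is the true mass on non-contenders, and $\mu(u)$ is at least the bulk mass. By (12), $-\mu'\ge m^{1-o(1)}$ on $[0,u]$. Hence $u\le m^{-2/3+o(1)}$. Exchanging the two systems gives
$$|\Lambda-\Lambda^0|_\infty\le D+m^{-2/3+o(1)}.$$

Non-contenders stay below $K$ in both systems, and $\varphi'\le K^q$ in that range. So
$$D(t)\le C\int_0^t\big(D+|\Lambda-\Lambda^0|_\infty\big).$$
Gronwall's inequality yields $|\Lambda-\Lambda^0|_\infty\le m^{-1/2}\le\Delta/2$ on $[0,\tau]$. By comparison, on this interval,
$$\hat\xi_j(t;-\Delta/2)\le\xi_j(t)\le\hat\xi_j(t;\Delta/2)\qquad(j\in B),$$
with the upper bound read as infinite after blow-up.

For $j=i$, the lower bound blows up before $t_1$, by (15). So $\tau<t_1$. For $j\ne i$, Step 4 and (15) give $\hat T_j(\Delta/2)>t_1+c\Delta$. Since $H^{-\gamma}=o(\Delta)$, (14) shows that $j$ stays below $H$ on $[0,\tau]$.

At time $\tau$, therefore, contract $i$ has a coordinate equal to $m^{1/4}$, say that of agent 1. All its coordinates are at least $2c_0$, and all other contracts are below $H$.

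**Step 6: contract $i$ takes over.** Let $h=2^{-1-d}H^{-d}$, so that $\tau+h<t^*$ for large $m$. By (9), all other contracts stay below $2H$ on $[\tau,\tau+h]$.

Put $S_k=\sum_{j\ne i}\xi_{kj}^q$ and $\bar\lambda_k=\sum_{j\ne i}\xi_{kj}^qv_{kj}/S_k$. Equation (1) can be written as
$$\dot\xi_{ki}=\frac{\xi_{ki}^qS_k}{\xi_{ki}^q+S_k}\,(v_{ki}-\bar\lambda_k).$$
Whenever $\xi_{ki}\le2m^{1/4}$, (12) and (13) give $S_k\ge1$ and $\bar\lambda_k\le\omega$. If, in addition, all coordinates of $i$ are at least $c_0$, then $\dot\xi_{ki}\ge cv_{ki}>0$.

So on $[\tau,\tau+h]$, all coordinates of $i$ stay above $c_0$, and $\xi_{1i}\ge m^{1/4}$. Each other coordinate of $i$ then grows at rate at least $cm^{1/4}$ while it is below $2m^{1/4}$. At time $\tau+h$, every coordinate of $i$ is at least
$$cm^{1/4}H^{-d}\ge cm^{1/8}H^2.$$
For large $m$, this exceeds $2RH$, and Lemma C.2 completes the proof. ∎

## D Proofs: Section 4.3

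**The shape of $W_1$.** Define the positive increasing function
$$\psi(u)=\frac{e^u-1-u}{u^2}=\int_0^1(1-w)e^{uw}\,dw.$$
Since $L(s,t)=\int_0^1s^wt^{1-w}dw$, we have $\partial_sL=\psi(-u)$ and $\partial_tL=\psi(u)$, where $u=\log(s/t)$.

At the optimal $p$ in Corollary 4.5, the first-order condition and Euler's identity give
$$W_1=a\psi(-u)=b\psi(u).$$
So $u$ is determined by $\ell:=\log(a/b)=\log\psi(u)-\log\psi(-u)$. By the envelope theorem, $\partial_aW_1=p\psi(-u)$ and $\partial_bW_1=(1-p)\psi(u)$. As $p/(1-p)=e^{u-\ell}$,
$$\partial_aW_1/\partial_bW_1=e^{u-2\ell}.$$

Direct differentiation and expansion give
$$\frac{d\ell}{du}=2-\frac{\psi(u)-\psi(-u)}{u\,\psi(u)\psi(-u)}=2-\frac{\sum_{j\ge0}u^{2j}/(2j+3)!}{\sum_{j\ge0}(2j+3)\,u^{2j}/(2j+4)!}.$$
The ratios of corresponding coefficients are $(2j+4)/(2j+3)\in(1,4/3]$. Hence $d\ell/du\in[2/3,1)$. The function $u-2\ell$ thus vanishes at $\ell=0$, and its derivative in $\ell$ lies in $(-1,-1/2]$. This has two consequences.

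- The level curves of $W_1$ are strictly convex. So $W_1$ has a unique maximizer on a convex set $F$.
- For $a>b$, we have $b/a<\partial_aW_1/\partial_bW_1<1$. So
$$W_1=\sqrt{ab}\;w(|\ell|)=(a+b)\,\tilde w(|\ell|),$$
with $w$ strictly increasing and $\tilde w$ strictly decreasing.

**Proof of Theorem 4.7.** Let $\ell_j$ be the value of $|\ell|$ at $P_j$. Relative to $P_0$, the point $P_1$ has weakly larger $W_1$ and weakly smaller product. Hence $\ell_1\ge\ell_0$, and
$$\mathrm{SW}(P_1)=\frac{W_1(P_1)}{\tilde w(\ell_1)}\ge\frac{W_1(P_0)}{\tilde w(\ell_0)}=\mathrm{SW}(P_0).$$
Equality forces $W_1(P_0)=W_1(P_1)$, so $P_0=P_1$. In the same way $\ell_2\ge\ell_1$, so the product at $P_2$ is at most that at $P_1$. The remaining inequalities hold by definition. This proves part 1.

By Corollary 4.2 and Theorem 4.4, the limiting APoA for $q\in\{0,1,2\}$ is $\mathrm{SW}(P_2)/\mathrm{SW}(P_q)$. We bound it by the tangent-line argument familiar from the price of fairness (Bertsimas et al., 2011).

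Let $W$ be $\sqrt{ab}$ or $W_1$, and let $(a,b)$ be its maximizer on $F$, with $a\ge b$ by symmetry. By convexity, $F$ lies below the tangent to the level curve at $(a,b)$. Since $\partial_aW\le\partial_bW$, we get $\max_F\mathrm{SW}\le W/\partial_aW$. This bound is approached when $F$ is a segment of the tangent running from $(a,b)$ almost to the $a$-axis, rescaled to lie in $(0,1]^2$.

For GD, the resulting ratio is $2a/(a+b)$, whose supremum is $2$. For RD, it is $a/(p(a+b))$, where
$$p=\frac{u\psi(-u)}{1-e^{-u}},\qquad\frac a{a+b}=\frac{e^u-1-u}{(e^u-1)(1-e^{-u})}.$$
Substitution gives the stated expression. Its decimal value is a numerical evaluation, with the maximum near $u=3.2$. ∎

**Proof of Theorem 4.8.** The positive statements follow from Theorem 4.1 and Corollary 4.5.

Let $g$ be $\sqrt{ab}$ or $a+b$, and set $W_0=\sqrt{ab}$. If $W_q$ is not a multiple of $g$, homogeneity provides two points of $(0,1]^2$ that $W_q$ and $g$ rank in strictly opposite orders. Take these as $F$, each repeated about $m/2$ times. By Theorem 4.1 or 4.4, QRD then fail to maximize $g$. It remains to determine when $W_q=cg$ for some $q>0$.

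Suppose that $W_q=cg$. Fix $a,b>0$, and let $\sigma=a\,\partial_a\log g$. Let $(p_1,p_2)$ be optimal in Definition 4.3. It is positive by the proof of Lemma C.1. For all positive $a',b',p'$,
$$W_q(a',b')\,|p'|_1^q\,T(a',b',p')\ge1,$$
with equality at our point. We differentiate this inequality along two curves through that point.

First, replacing $\xi_1$ by $\beta\xi_1$ in (3) shows that $T$ is constant along $(\beta^{1-q}a,\ b/\beta,\ \beta p_1,\ p_2)$. Second, $T$ decreases at unit rate along the flow of (3). The two first-order conditions are
$$qp_1=1-(2-q)\sigma,\qquad W_q=q\,(ap_1^qp_2+bp_1p_2^q).$$

If $g=\sqrt{ab}$, then $\sigma=\frac12$, so $p_1=p_2=\frac12$. The second condition makes $W_q$ a multiple of $a+b$, a contradiction.

If $g=a+b$, then $\sigma=a/(a+b)$ takes every value in $(0,1)$, and
$$c=q\big(\sigma p_1^qp_2+(1-\sigma)p_1p_2^q\big).$$
Letting $\sigma\to1$ gives $q\ge1$ and $c=(1-1/q)^q$. Taking $\sigma=\frac12$ gives $c=q2^{-q-1}$. So $q>1$, and $q$ is a zero of
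$$f(q)=q\log(2-2/q)-\log(q/2).$$
The inequality $\log z\ge1-1/z$ yields
$$f'(q)\ge\frac{q^2-2q+2}{2q(q-1)}>0.$$
Since $f(2)=0$, we conclude that $q=2$. ∎
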